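# The topological complexity of loss surfaces is exponential in the width

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum of the Betti numbers of a sublevel set is a natural measure of how complicated a loss surface is. For deep sigmoidal networks of width $h$, the best known bound on this quantity is $2^{O(h^2\log h)}$. We show that its true worst-case order is $2^{\Theta(h)}$. More precisely, for a Pfaffian network with $L$ layers and $N$ hidden neurons, trained on $m$ samples, we prove the bound $2^{O(m^2N+m^6L^2)}$. It holds for every dataset, every loss level and unrestricted weights. Conversely, three samples suffice to force a sum of at least $2^N$. For fixed $m$, the order is therefore $2^{\Theta(hL)}$ whenever the depth does not exceed the width. For one hidden layer and the square loss, we identify the base of the exponential. We also show that the growth in the width remains singly exponential with $\ell_2$ regularization and with skip connections.

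## 1 Introduction

Neural networks are trained by local methods on non-convex objectives, and much of the theory of deep learning tries to describe the shape of these objectives. A global description is given by the sublevel sets

$$S=\{\theta:\mathcal L(\theta)\le c\}$$

of the empirical loss $\mathcal L$. The sum $B(S)$ of the Betti numbers of $S$ counts its connected components together with its holes of every dimension.

Bucarelli, D'Inverno, Bianchini, Scarselli and Silvestri [6] proposed $B(S)$ as a measure of the complexity of the loss and bounded it using the theory of Pfaffian functions. Their main theorem [6, Theorem 4.5] gives $O(h^2)^{O(h^2)}$ for deep networks of width $h$, and $O(h)^{O(h)}$ for shallow ones. These estimates suggest that the complexity is superexponential in the width, and that a second hidden layer changes its order of growth. Upper bounds alone cannot establish either conclusion, so we ask two questions.

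1. *What is the true order of growth of $B(S)$ in the width?*
2. *Is this order different for deep and shallow networks?*

### Our contribution

For sigmoidal networks and a fixed number $m\ge3$ of samples, the worst-case value of $B(S)$ is as follows.

| Regime | Bound in [6] | This paper |
|---|---|---|
| One hidden layer | $2^{O(h\log h)}$ | $2^{\Theta(h)}$ |
| Fixed depth $L\ge3$ | $2^{O(h^2\log h)}$ | $2^{\Theta(h)}$ |
| $L\le h$, both growing | contains a factor $2^{\Theta(h^2L^2)}$ | $2^{\Theta(hL)}$ |

- We prove an upper bound whose exponent is linear in the number of neurons, polynomial in $m$, and independent of the input dimension. No genericity assumption is needed.
- We prove a matching lower bound by computing the Euler characteristic of the sublevel sets for a three-point dataset, at every depth.
- For shallow networks with the square loss, we determine the worst case over strict sublevel sets up to a factor independent of $h$.
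- We extend the singly exponential bound to regularized losses and to residual networks.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 states the results, and Section 5 describes what remains open. All proofs are in the Appendix.

## 2 Related Work

Khovanskii's theorem [15] was applied to the VC dimension of sigmoidal networks in [14], and Zell's Betti number bound [23] was applied to decision regions in [3]. The closest work to ours is [6], which applies Zell's bound to the loss. Its Pfaffian chain has length about $mN$, so all its explicit estimates contain a factor $2^{\Theta(m^2N^2)}$. This includes the shallow case, where the estimate displayed in the appendix of the arXiv version gives $2^{O(h^2)}$ rather than the stated $O(h)^{O(h)}$. Our theorem implies the stated bound as well.

More recently, Lotz and Natarajan [17] refined Khovanskii's bound, keeping the exponent that is quadratic in the chain length, and its sharpness was studied in [4]. Gharesifard [11] and Lezeau and Lotz [16] study Pfaffian networks as functions of the input. The latter obtain bounds polynomial in the width for shallow networks with suitable rational weights. In that setting the ambient dimension is fixed, whereas for loss surfaces it grows with the width. We know of no earlier bound of order $2^{O(h)}$ for the sets considered in [6].

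Several of our ingredients have precedents.

- Convexity in the weights of one layer underlies the connectivity results of [9, 19, 20]. The regularized loss was rewritten in terms of hidden representations in [13].
- Bounding Betti numbers by counting critical points is classical [18]. The use of general position to limit the number of constraints that interact appears in [14].
- Our choice of pivot neurons is greedy column pivoting [7].
- Basu and Riener [2] exploit the fact that critical points of symmetric polynomial problems have few distinct coordinates. We adapt this idea to the regularized loss.
- The lower bounds use integration with respect to the Euler characteristic [21], and a dataset placed on the coordinate axes as in [1].

The main new step is a bound for $n$-fold fibre products of Pfaffian sets whose exponent is linear in $n$ (Lemma A.1). Applying the general bound to such products, as in [10], gives an exponent quadratic in $n$.

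## 3 Preliminaries

**Feedforward neural networks.** The network has $L\ge2$ layers, input dimension $n_0$, hidden widths $n_1,\dots,n_{L-1}$, and one output ($n_L=1$). Put $N=n_1+\dots+n_{L-1}$. Neuron $j$ of layer $l$ has a vector $w^l_j\in\mathbb R^{n_{l-1}+1}$ consisting of its bias and incoming weights, and $\theta$ collects all these vectors.

Fix data $(x_i,y_i)_{i=1}^m$. We record each neuron by its values on the $m$ samples. Let $z^0_j\in\mathbb R^m$ list the $j$-th coordinates of the inputs, and let $z^l_0=\mathbf 1$ be the all-ones vector. Then

$$Z^l=[z^l_0,\dots,z^l_{n_l}],\qquad a^l_j=Z^{l-1}w^l_j,\qquad z^l_j=\sigma(a^l_j)\quad(1\le l<L,\ j\ge1),$$

where the activation $\sigma$ acts entrywise. We write $a^L=a^L_1$, and $A=(a^l_j)\in\mathbb R^{m(N+1)}$ for the list of all pre-activations.

**Loss functions.** We consider losses of the form

$$\mathcal L(\theta)=E(a^L),\qquad E(t_1,\dots,t_m)=\sum_{i=1}^mE_i(t_i),\qquad E_i\ge0 .$$

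The *standard losses* are the following.

- The mean squared error (MSE) has $E_i(t)=\frac1m(g(t)-y_i)^2$, where $g$ is the identity, $\tanh$ or the logistic function.
- The binary cross-entropy (BCE) with logistic output has $E_i(t)=\log(1+e^t)-y_it$, where $y_i\in[0,1]$.

**Pfaffian functions.** A Pfaffian chain of length $\ell$ and degree $\alpha$ on $\mathbb R^n$ is a list of analytic functions $f_1,\dots,f_\ell$ such that each partial derivative of $f_i$ is a polynomial of degree at most $\alpha$ in $x,f_1,\dots,f_i$. A polynomial of degree at most $\beta$ in $x$ and the chain is a Pfaffian function of format $(\alpha,\beta,\ell)$.

We assume throughout that $\sigma$ and all the $E_i$ are Pfaffian on $\mathbb R$, of a fixed format. This covers $\tanh$, the logistic function and the standard losses. The letter $C$ and the constants in $O(\cdot)$ depend only on this format, unless other parameters are declared fixed.

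**Theorem 3.1** (Khovanskii [15]; see also [17, Theorem 1.1]). *A system of $n$ equations on $\mathbb R^n$, of format $(\alpha,\beta,\ell)$ in a common chain, has at most*

$$2^{\ell(\ell-1)/2}\beta^n\big(n\beta-n+\min\{n,\ell\}\alpha+1\big)^\ell$$

*nondegenerate solutions, that is, solutions with invertible Jacobian.*

We say that a system has *size* $O(r)$ if $n,\ell=O(r)$ and $\alpha,\beta=O(r^2)$. It then has at most $2^{O(r^2)}$ nondegenerate solutions.

**Betti numbers.** Fix a coefficient field. Let $B(X)=\sum_i\dim H_i(X)$, and let $\chi(X)$ be the alternating sum. For locally closed $X$, let $B_c(X)$ be the total dimension of its compactly supported cohomology.

All our sets are definable in an o-minimal structure [22]. We use dimension theory, triangulation and Hardt triviality for such sets [8]. The last of these says that a definable family is a product over each piece of some finite definable partition of its base. We also use the additive Euler characteristic $\chi_c$, which equals $(-1)^k$ on an open $k$-cell. The associated integral $\int\cdot\,d\chi_c$ satisfies Fubini's theorem [8, 21].

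We need five standard facts [5, 8, 12].

- **(T1)** A compact definable set $X$ is a retract of an open neighbourhood $U$. Hence $B(X)\le B(X')$ whenever $X\subset X'\subset U$.
- **(T2)** (Vietoris–Begle.) A proper continuous surjection with convex fibres induces an isomorphism in compactly supported cohomology. Between compact definable sets, it induces an isomorphism in homology.
- **(T3)** $B_c$ equals $B$ on compact sets and is multiplicative on products. If $Y$ is closed in $X$, each of $B_c(X)$, $B_c(Y)$, $B_c(X\setminus Y)$ is at most the sum of the other two.
- **(T4)** (Duality.) For closed $Y\subsetneq\mathbb R^n$, $B(\mathbb R^n\setminus Y)=1+B_c(Y)$. For open $O\subset\mathbb R^n$, $\chi(O)=(-1)^n\chi_c(O)$.
- **(T5)** (Morse inequality with corners.) Let $X=\{g_0\le0,\dots,g_n\le0\}$ be compact, with the $g_j$ smooth and the gradients of the active constraints independent at each point. Call $x\in X$ critical for a smooth $\varphi$ if $\nabla\varphi=\sum\mu_j\nabla g_j$ at $x$, the sum running over the active constraints. Suppose that at each critical point these $\mu_j$ are nonzero and $(x,\mu)$ is a nondegenerate solution of the Lagrange equations. Then $B(X)$ is at most the number of critical points.

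## 4 Main Results

We begin with the upper bound.

**Theorem 4.1** (Upper bound). *For every architecture, every dataset of $m$ samples and every $c\in\mathbb R$,*

$$B(S)\le 2^{\,Cm^2\left(N+\min\{N,\;m^2L\}^2\right)}.$$

*In particular, $B(S)\le2^{C(m^2N+m^6L^2)}$.*

The exponent is always $O(m^2N^2)$, so up to the constant $C$ it is never larger than the exponent in [6]. Once $N\ge m^4L^2$, it is $O(m^2N)$.

The proof shows that the neurons interact only through at most $m$ pivot neurons per layer. After a small perturbation, only $O(m^2L)$ further neurons are coupled at any critical point. The quadratic exponent of Theorem 3.1 is paid for these neurons alone, and every other neuron contributes a separate factor $2^{O(m^2)}$.

Exponential growth in $N$ does occur.

**Theorem 4.2** (Lower bound). *Let $\sigma$ be $\tanh$ or the logistic function, let the loss be standard, and let all hidden widths be at least $2$. Take $m\ge3$ and the dataset consisting of $(-1,0)$, $(1,0)$ and $m-2$ copies of $(0,1)$. For every $0<c<\frac1{2m}$,*

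$$|\chi(\{\mathcal L<c\})|\ge2^N .$$

*If all hidden widths are even, the left side equals $\prod_{l=1}^{L-1}(3^{n_l}-1)$. Moreover, $B(S)\ge2^N$ for all $c$ in this interval outside a countable set that does not depend on the architecture.*

Let $B^*(m,h,L)$ be the maximum of $B(S)$ over all input dimensions, datasets of size $m$ and levels $c$, for a network whose hidden layers all have width $h$.

**Corollary 4.3.** *Let $\sigma$ be $\tanh$ or the logistic function, let the loss be standard, and fix $m\ge3$. For all $h,L\ge2$,*

$$h(L-1)\le\log_2B^*(m,h,L)\le O(hL+L^2).$$

*Thus $B^*=2^{\Theta(h)}$ at each fixed depth, and $B^*=2^{\Theta(hL)}$ uniformly for $L\le h$.*

In this range the order of $\log B^*$ is the number of neurons, however they are divided between width and depth. The gap between the shallow and deep estimates of [6] is therefore not a property of the loss surfaces themselves.

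For shallow networks we can find the base of the exponential. Given inputs $x_1,\dots,x_m\in\mathbb R^d$, put

$$\Gamma_u=\Big\{(w,b)\in\mathbb R^{d+1}:\sum_iu_i\,\sigma(w\cdot x_i+b)=0\Big\},\qquad\kappa=\max_{u\perp\mathbf 1}B_c(\Gamma_u).$$

**Theorem 4.4** (Shallow networks). *Let $L=2$, with linear output and MSE loss. There is a constant $C_x$, depending only on $\sigma$ and the inputs, such that for every width $h$*

$$\kappa^h\le\max_{y,c}B(\{\mathcal L<c\})\le C_x\,\kappa^h .$$

*The lower bound also holds for the closed sets $S$. If $\sigma=\tanh$, then for all $k,d\ge1$ there are $m=2kd+2$ inputs in $\mathbb R^d$ with $\kappa\ge k^d-1$.*

Taking $k=2$ gives $\log_2B(S)\ge h(m-6)/4$. So the coefficient $m^2$ of $N$ in Theorem 4.1 cannot be replaced by $o(m)$.

### 4.1 Regularization terms and residual connections

**The role of regularization.** For $\lambda>0$, let $\tilde S=\{\theta:\mathcal L(\theta)+\lambda\|\theta\|_2^2\le c\}$. The penalty couples all the neurons of a layer, so a different proof is needed. The growth in the width is nevertheless the same.

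**Theorem 4.5.** *For every architecture, dataset, level $c$ and $\lambda>0$,*

$$\log_2B(\tilde S)\le Cm^2N+2^{Cm^2}L^2 .$$

*In the setting of Theorem 4.2, for each architecture and each $0<c<\frac1{2m}$, we have $B(\tilde S)\ge2^N$ for all sufficiently small $\lambda$.*

**Residual connections.** As in [6], a residual network of width $h$ has $z^1_j=\sigma(a^1_j)$ and $z^l_j=z^{l-1}_j+\sigma(a^l_j)$ for $2\le l<L$ and $1\le j\le h$.

**Theorem 4.6.** *For residual networks,*

$$\log_2B(S)\le C(m^2L^2h+m^6L^6),\qquad\log_2B(\tilde S)\le Cm^2L^2h+2^{Cm^2L^2}.$$

*For fixed $m$ and $L$, both $B(S)$ and $B(\tilde S)$ are therefore at most $2^{O(h)}$.*

## 5 Conclusions

For a fixed number of samples, the worst-case topological complexity of a sigmoidal loss surface is exponential in the number of hidden neurons, as long as the network is at least as wide as it is deep. This determines the order of growth in the width for both shallow and deep networks, with or without an $\ell_2$ penalty.

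Two regimes remain open. When only the depth grows, we obtain a lower bound $2^{\Omega(L)}$, but our upper bound has the same order $2^{O(L^2)}$ as in [6]. When only the number of samples grows, Theorem 4.4 gives a polynomial lower bound, while the upper bound remains $2^{O(m^2)}$. In both cases the square comes from the factor $2^{\ell(\ell-1)/2}$ in Theorem 3.1.

## A Appendix

### A.1 A bound for fibre products

**Lemma A.1.** *Let $1\le r\le q$. Let $v$ be a nonempty block of at most $q$ real variables, with a Pfaffian chain in $v$ of length at most $q$. Let $u_1,\dots,u_n$ be nonempty blocks of at most $r$ variables, each with its own chain of length at most $r$. Let $X$ be a compact set defined by families $\mathcal F_0,\dots,\mathcal F_n$ of inequalities $P\le0$, where*

- *$\mathcal F_0$ has at most $q$ members, polynomial in $v$ and its chain;*
- *for $j\ge1$, $\mathcal F_j$ has at most $r$ members, polynomial in $v$, $u_j$ and their chains.*

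*If all chains and polynomials have degree at most $r$, then*

$$\log_2B(X)\le O\big(r^2n+(q+r\min\{n,q\})^2\big).$$

*Proof.* **Step 1: one smooth inequality per block.** Add a scalar variable $u_0$, and add $u_0^2\le0$ to $\mathcal F_0$. For a large $\rho$, add the redundant inequalities $|v|^2\le\rho^2$ to $\mathcal F_0$ and $|u_j|^2\le\rho^2$ to $\mathcal F_j$. Let $U$ be a neighbourhood of $X$ as in (T1), and put

$$G_j(v,u_j)=\sum_{P\in\mathcal F_j}e^{tP}-|\mathcal F_j|-1\qquad(0\le j\le n).$$

On $X$ we have $G_j\le-1$. Conversely, $G_j\le1$ implies $P\le t^{-1}\log(|\mathcal F_j|+2)$ for all $P\in\mathcal F_j$. So we can fix $t$ large enough that $\{G_0,\dots,G_n\le1\}$ is a compact subset of $U$.

Put $g_j=G_j-p_j\cdot u_j-\epsilon_j$ and $X'=\{g_0,\dots,g_n\le0\}$. Since $G_j$ grows at least exponentially in $|u_j|^2$, uniformly in $v$, the $u_j$ are bounded on $X'$ uniformly for $|p_j|,|\epsilon_j|\le1$. Hence, for all sufficiently small $p_j,\epsilon_j$,

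$$X\subset X'\subset\{G_0,\dots,G_n\le1\}.$$

Then $X'$ is compact and $B(X)\le B(X')$.

**Step 2: general position.** We choose small $p_j,\epsilon_j$ and nonzero vectors $\xi,\zeta_0,\dots,\zeta_n$ with three properties.

(i) For each $J\subset\{0,\dots,n\}$, the gradients $\nabla g_j$, $j\in J$, are independent on $\{g_j=0,\ j\in J\}$.

(ii) For each $J$, the following system in $v$ and $(u_j,\mu_j)_{j\in J}$ has only nondegenerate solutions:

$$\sum_{j\in J}\mu_j\nabla_vg_j=\xi,\qquad g_j=0,\quad\nabla_{u_j}g_j=0\quad(j\in J).\tag{1}$$

(iii) Let $v^*$ come from a solution of (1), and let $j\notin J$. Then $0$ is a regular value of $g_j(v^*,\cdot)$, and the following system in $(u_j,\nu_j)$ has only nondegenerate solutions:

$$g_j(v^*,u_j)=0,\qquad\nu_j\nabla_{u_j}g_j(v^*,u_j)=\zeta_j.\tag{2}$$

Almost every choice works. Property (i) is Sard's theorem in the $\epsilon_j$. For (ii), the derivative of (1) with respect to $\xi$ and $(p_j,\epsilon_j)_{j\in J}$ is onto, so parametric transversality applies. By Theorem 3.1, (1) then has finitely many solutions. They do not depend on $(\epsilon_j,\zeta_j)$ for $j\notin J$, so (iii) follows from Sard's theorem in these parameters and Fubini's theorem.

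Define a *limit datum* to consist of a set $J$ with $|J|\le q$, a solution of (1) with all $\mu_j\ne0$, and a solution of the corresponding system (2) for each $j\notin J$.

For $|J|\le q$, system (1) involves only $v$ and the blocks in $J$. Counting the exponentials from Step 1, it has size $O(q+r\min\{n,q\})$. System (2) has size $O(r)$ for $j\ge1$, because $v^*$ is fixed, and size $O(q)$ for $j=0$. The number of limit data is therefore at most

$$2^{n+1}\cdot2^{O((q+r\min\{n,q\})^2)}\cdot2^{O(r^2n)}.\tag{3}$$

**Step 3: counting critical points.** For $\eta>0$, consider the function $\varphi_\eta=\xi\cdot v+\eta\sum_j\zeta_j\cdot u_j$ on $X'$. Each $u_j$ occurs only in $g_j$, and $\zeta_j\ne0$. So at a critical point every constraint is active and has a nonzero multiplier. The critical points are thus the solutions of

$$\sum_{j=0}^n\mu_j\nabla_vg_j=\xi,\qquad g_j=0,\quad\mu_j\nabla_{u_j}g_j=\eta\zeta_j\quad(0\le j\le n).\tag{4}$$

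Take any sequence of solutions with $\eta\to0$. By (i) and compactness the multipliers are bounded, so a subsequence converges to some $(v^*,u^*,\mu^*)$. Let $J=\{j:\mu_j^*\ne0\}$.

For $j\in J$ we get $\nabla_{u_j}g_j=0$ in the limit, so (1) holds. By (i), the vectors $\nabla_vg_j$, $j\in J$, are then independent, which gives $|J|\le q$. For $j\notin J$, property (iii) gives $\nabla_{u_j}g_j(v^*,u_j^*)\ne0$. Hence $\nu_j=\mu_j/\eta$ converges, and the limit solves (2). So the subsequence converges to a limit datum.

Near a given limit datum, substitute $\mu_j=\eta\nu_j$ for $j\notin J$, and write (4) as

$$\sum_{j\in J}\mu_j\nabla_vg_j+\eta\sum_{j\notin J}\nu_j\nabla_vg_j=\xi,\qquad g_j=0\quad(0\le j\le n),$$

$$\nabla_{u_j}g_j=\eta\zeta_j/\mu_j\quad(j\in J),\qquad\nu_j\nabla_{u_j}g_j=\zeta_j\quad(j\notin J).$$

This system is smooth in $\eta$. At $\eta=0$ its Jacobian is block triangular, and the diagonal blocks are the invertible Jacobians of (1) and (2). By the implicit function theorem, the datum has a neighbourhood that contains exactly one solution for each small $\eta$, and this solution is nondegenerate.

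There are finitely many limit data. By the subsequence argument above, for small $\eta$ these neighbourhoods contain all solutions of (4). So (T5) applies, and $B(X')$ is at most (3). ∎

### A.2 Proof of Theorem 4.1

**Step 1: removing the weights.** For a matrix $Z$ and $a\in\mathbb R^m$, let

$$\|a\|_Z=\min\{\|w\|_1:Zw=a\}\in[0,\infty].$$

For $R>0$, define

$$S_R=\{\theta\in S:\|w^l_j\|_1\le R\ \ \forall l,j\},\qquad T_R=\{A:E(a^L)\le c,\ \|a^l_j\|_{Z^{l-1}}\le R\ \ \forall l,j\},$$

where in $T_R$ the matrices $Z^l$ are computed from $A$. The map $\theta\mapsto A$ sends the compact set $S_R$ onto $T_R$. Its fibres are products of the convex sets $\{w:Z^{l-1}w=a^l_j,\ \|w\|_1\le R\}$. By (T2) it induces isomorphisms in homology, and these commute with the inclusions as $R$ grows.

Suppose that $T_R\subset X\subset T_{R'}$. Then $H_*(S_R)\to H_*(S_{R'})$ factors through $H_*(X)$, so the image of $H_*(S_R)$ in $H_*(S)$ has dimension at most $B(X)$. As $R\to\infty$, these images increase to all of $H_*(S)$. It therefore suffices to find, for each $R$, such a set $X$ satisfying the bound of the theorem.

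**Step 2: pivots.** Let $Z=[z_0,\dots,z_n]$ and $I=(i_1,\dots,i_m)\in\{0,\dots,n\}^m$. Define the seminorms

$$D_k(a)=|z_{i_1}\wedge\dots\wedge z_{i_{k-1}}\wedge a|\qquad(1\le k\le m),$$

whose squares are Gram determinants. Call $I$ *greedy* for $Z$ if

$$D_k(z_j)\le D_k(z_{i_k})\quad\text{for all }j,k.\tag{5}$$

Greedy sequences exist, since the indices can be chosen one at a time. Let $I(Z)$ be the lexicographically first one. It is characterized by (5), with strict inequality whenever $j<i_k$. Put

$$Q_I(Z,\rho)=\{a:D_k(a)\le\rho\,D_k(z_{i_k})\text{ for all }k\}.$$

We claim that, for every greedy $I$,

$$\|a\|_Z\le\rho\ \Longrightarrow\ a\in Q_I(Z,\rho)\ \Longrightarrow\ \|a\|_Z\le2^m\rho.\tag{6}$$

The first implication follows from (5) and the triangle inequality. For the second, let $s=\operatorname{rank}Z$. By (5), the vectors $z_{i_1},\dots,z_{i_s}$ form a basis of the column space. If $s<m$, the condition for $k=s+1$ forces $a$ into that space. So in all cases $a=\sum_{k\le s}t_kz_{i_k}$. The seminorm $D_k$ vanishes on the earlier pivots and is positive on $z_{i_k}$. Applying it and using (5) gives

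$$|t_k|\le\rho+\sum_{k'>k}|t_{k'}|.$$

Hence $\sum_k|t_k|\le(2^s-1)\rho$, which proves (6).

**Step 3: the set $X$.** For each layer, choose radii $\rho_I\ge R$ such that $\rho_{I'}\ge2^m\rho_I$ whenever $I'<I$ lexicographically. Let $X$ be the set of all $A$ such that $E(a^L)\le c$ and

$$a^{l+1}_j\in Q_{I^l}(Z^l,\rho_{I^l})\quad\text{for all }0\le l<L\text{ and all }j,\tag{7}$$

where $I^l=I(Z^l)$. By (6), $T_R\subset X\subset T_{R'}$ with $R'=2^m\max\rho_I$.

The set $X$ is closed. To see this, take a convergent sequence in $X$, and pass to a subsequence on which each $I^l$ is constant. At the limit, $I^l$ is still greedy and (7) holds with this $I^l$. In particular $I(Z^l)\le I^l$. If the inequality is strict, (6) gives

$$\|a^{l+1}_j\|_{Z^l}\le2^m\rho_{I^l}\le\rho_{I(Z^l)},$$

and then (6) shows that (7) holds with $I(Z^l)$ too. Thus $X$ is compact.

**Step 4: splitting $X$ into fibre products.** The sequence $I^0$ is fixed by the data. Partition $X$ into sets $X_{\mathbf I}$ according to the value of $\mathbf I=(I^1,\dots,I^{L-1})$. There are at most $\prod_{l=1}^{L-1}(n_l+1)^m\le2^{mN}$ parts. By Step 3, each lexicographic initial union $\bigcup_{\mathbf I'\le\mathbf I}X_{\mathbf I'}$ is closed. So (T3) gives $B(X)\le\sum_{\mathbf I}B_c(X_{\mathbf I})$.

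Let $Y_{\mathbf I}$ be defined by $E(a^L)\le c$, (5) and (7), for the fixed tuple $\mathbf I$. It is closed and lies in $T_{R'}$ by (6), so it is compact. The set $X_{\mathbf I}$ is obtained from it by making at most $mN$ of the inequalities (5) strict. For a locally closed $Y\subset\{P\le0\}$, (T3) gives

$$B_c(Y\cap\{P<0\})\le B_c(Y)+B_c(Y\cap\{P=0\}).$$

Applying this to each strict inequality in turn, we obtain

$$B(X)\le2^{2mN}\max_YB(Y),\tag{8}$$

where $Y$ ranges over the compact sets obtained from some $Y_{\mathbf I}$ by turning some of the inequalities (5) into equalities.

**Step 5: applying Lemma A.1.** Fix such a set $Y$. Let $v$ consist of $a^L$ and the pre-activations of the hidden neurons named in $\mathbf I$. There are at most $\min\{N,mL\}$ such neurons. Let each remaining hidden neuron form a block $u_j\in\mathbb R^m$.

After squaring, every condition in (5) and (7) is a polynomial inequality of degree $O(m)$ in the variables and their chains. It involves $v$ and at most one block $u_j$. Each neuron contributes at most $3m$ inequalities, counting an equality as two, and $O(m)$ chain functions. The condition $E(a^L)\le c$ involves only $v$ and adds $O(m)$ chain functions.

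So Lemma A.1 applies with $n\le N$, $r=O(m)$ and $q=O(m\min\{N,mL\})$. Here $q+r\min\{n,q\}=O(m\min\{N,m^2L\})$. Together with (8), this proves the theorem. ∎

### A.3 Proof of Theorem 4.2

The logistic function equals $\frac12(1+\tanh\frac t2)$, so an invertible linear change of parameters reduces the problem to $\sigma=\tanh$. We record each neuron by a vector $a=(a_1,a_2,a_3)$, its values at the inputs $-1,0,1$.

**Step 1: the admissible outputs.** Let $K\subset\mathbb R^3$ be the set of output pre-activations with loss less than $c$. If $a_2\le a_1$ or $a_2\le a_3$, the MSE is at least $\frac1{2m}$ and the BCE is at least $\log4$. So $K\subset\{a_2>\max(a_1,a_3)\}$.

In the coordinates $g(a_i)$, where $g$ is the output activation, $K$ is nonempty, open, convex and symmetric under the exchange of indices $1$ and $3$. Its parts with $a_1<a_3$, $a_1>a_3$ and $a_1=a_3$ are therefore open cells of dimensions $3$, $3$ and $2$.

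**Step 2: one neuron.** Let $V_l$ be the column space of $Z^l$. It is the line $O=\mathbb R\mathbf 1$, a plane containing $O$, or $\mathbb R^3$. The planes containing $O$ form a circle. The three *walls* $\{a_i=a_j\}$ cut this circle into three open *arcs*. Arc $i$ consists of the planes whose non-constant vectors have $a_i$ strictly between the other two entries. The plane $V_0$ lies in arc $2$.

For subspaces $V,U\supset O$, set

$$p(V,U)=(-1)^{\dim V}\chi_c\{a\in V:\sigma(a)\in U\}.$$

Clearly $p(V,\mathbb R^3)=p(O,U)=p(\mathbb R^3,O)=1$. For planes $V$ and $U$ we have $p(V,O)=p(\mathbb R^3,U)=-1$, and

$$p(V,U)=\begin{cases}1&\text{if }V=U\text{ is a wall},\\-3&\text{if }V,U\text{ lie in the same arc},\\-1&\text{otherwise.}\end{cases}$$

Since $\sigma$ preserves the order of the entries, the set in question is $V$ in the first case and $O$ in the third.

For the second case, relabel so that the arc is arc $2$. Up to sign, the non-constant vectors of $V$ are $a=(b-s,b,b+\gamma s)$ with $s>0$, for a fixed $\gamma>0$. The condition $\sigma(a)\in U$ prescribes a positive value of

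$$\frac{\sigma(a_3)-\sigma(a_2)}{\sigma(a_2)-\sigma(a_1)}=\frac{\sinh\gamma s}{\sinh s}\cdot\frac{\cosh(b-s)}{\cosh(b+\gamma s)}.$$

The logarithmic derivative in $b$ is $\tanh(b-s)-\tanh(b+\gamma s)<0$. The limits as $b\to+\infty$ and $b\to-\infty$ are, respectively,

$$\frac{\int_0^\gamma e^{-2st}\,dt}{\int_0^1e^{2st}\,dt}\qquad\text{and}\qquad\frac{\int_0^\gamma e^{2st}\,dt}{\int_0^1e^{-2st}\,dt}.$$

As $s$ grows, the first decreases to $0$ and the second increases to $\infty$. The solutions thus form the graph of a continuous function $b(s)$ over an open half-line. Since $\sigma$ is odd, the whole set is the disjoint union of this curve, its negative and $O$. Its $\chi_c$ is $-3$.

**Step 3: one layer.** Let $\theta_{\le l}$ be the parameters of the first $l$ layers, and let $d_l$ be their number. Define

$$P_l(V)=(-1)^{d_l}\chi_c\{\theta_{\le l}:V_l=V\}.$$

Fix $\theta_{\le l-1}$ with $V_{l-1}=V$, and write $n=n_l$. Each map $w\mapsto Z^{l-1}w$ is a linear surjection onto $V$. Hence the set of layer-$l$ parameters with $V_l\subset U$ has $\chi_c$ equal to $(-1)^{d_l-d_{l-1}}p(V,U)^n$. By additivity and Fubini's theorem, $P_l(U)=\int P_{l-1}(V)\,t(V,U)\,d\chi_c(V)$, where

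$$t(V,O)=p(V,O)^n,\qquad t(V,U)=p(V,U)^n-p(V,O)^n\quad\text{for planes }U,$$

$$t(V,\mathbb R^3)=1-t(V,O)-\int_{\text{planes}}t(V,U)\,d\chi_c(U).$$

Put $\varepsilon=(-1)^n$ and $\tau=\varepsilon(1-3^n)$. An arc has $\chi_c=-1$ and the circle has $\chi_c=0$, so Step 2 gives the following values.

| $V$ | $t(V,U)$ for planes $U$ | $t(V,\mathbb R^3)$ |
|---|---|---|
| in an arc | $-\tau$ on that arc, $0$ elsewhere | $1-\varepsilon-\tau$ |
| a wall | $1-\varepsilon$ at $U=V$, $0$ elsewhere | $0$ |
| $\mathbb R^3$ | $\varepsilon-1$ | $0$ |
| $O$ | $0$ | $0$ |

In particular, $P_l$ is constant on each arc for $l\ge1$. Let $s$ be the integral of $P_l$ over the three arcs together, and let $v$ be its integral over arc $1$, which equals that over arc $3$. Let $\omega$ be its common value at the walls, and let $f=P_l(\mathbb R^3)$. At $l=0$ we have $(s,v,\omega,f)=(1,0,0,0)$, and each layer acts by

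$$s'=\tau s+3(1-\varepsilon)f,\qquad v'=\tau v+(1-\varepsilon)f,\qquad\omega'=(1-\varepsilon)(\omega-f),\qquad f'=(1-\varepsilon-\tau)s.$$

**Step 4: the output layer.** By (T4) and Fubini's theorem,

$$\chi(\{\mathcal L<c\})=\int P_{L-1}(V)\,(-1)^{\dim V}\chi_c(K\cap V)\,d\chi_c(V)=f+2v+\omega.\tag{9}$$

Indeed, $V=\mathbb R^3$ contributes $f$, and $V=O$ contributes nothing. Each point of $K$ lies in exactly one plane containing $O$, so the three cells of Step 1 contribute $v$, $v$ and $\omega$.

If all widths are even, then $v=\omega=0$ throughout and $f'=-s'=(3^n-1)s$. This gives the exact formula.

For general widths we show by induction that

$$s\ne0,\qquad-\tfrac43\le f/s\le0,\qquad v/s\le0,\qquad(v+\omega)/s\le0,\tag{10}$$

and that $\min\{|s'|,|f'|\}\ge2^n|s|$ at each layer.

If $n$ is even, then $f'/s'=-1$, $\omega'=0$ and $v'/s'=v/s$. Also $3^n-1\ge2^n$.

If $n\ge3$ is odd, then $\tau=3^n-1\ge26$, and

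$$s'/s\ge\tau-8\ge2^n,\qquad f'/s=-(\tau-2),\qquad0\ge f'/s'\ge-\frac{\tau-2}{\tau-8}\ge-\frac43.$$

The last two conditions in (10) persist because $v'=\tau v+2f$ and $v'+\omega'=(\tau-2)v+2(v+\omega)$.

By (10), the terms $f$, $v$ and $v+\omega$ in (9) cannot cancel. Hence $|\chi(\{\mathcal L<c\})|\ge|f|\ge2^N$.

Finally, a definable smooth function has finitely many critical values. If $c$ is a regular value, then $S$ is a manifold with boundary and is homotopy equivalent to its interior $\{\mathcal L<c\}$. There are countably many architectures, so the last claim follows. ∎

### A.4 Proof of Corollary 4.3

Put $N=h(L-1)$ in Theorems 4.1 and 4.2. ∎

### A.5 Proof of Theorem 4.4

**The growth rate.** We may assume $c>0$. Project $\{\mathcal L<c\}$ to the hidden parameters $(\mathbb R^{d+1})^h$. The set is open and the fibres are convex. A partition of unity gives a section over the image, and the straight-line homotopy shows that the projection is a homotopy equivalence onto its image.

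The complement $Y$ of the image consists of the hidden parameters for which the label vector $y$ has distance at least $\sqrt{mc}$ from the column space of $Z^1$. Equivalently,

$$Y=\bigcup_{u\in\Delta}\Gamma_u^{\,h},\qquad\Delta=\{u\perp\mathbf 1:\ |u|\le1,\ u\cdot y\ge\sqrt{mc}\}.$$

Let $\tilde Y=\{(u,\vartheta):u\in\Delta,\ \vartheta\in\Gamma_u^h\}$. The projection $\tilde Y\to Y$ is proper with convex fibres. By (T2) and (T4), $B(\{\mathcal L<c\})=1+B_c(\tilde Y)$ whenever the sublevel set is nonempty.

Triangulate $\Delta$ so that the family $\Gamma_u$ is trivial over each open simplex. The sets $\Delta$ form a definable family, so the number of simplices can be bounded independently of $y$, $c$ and $h$. The part of $\tilde Y$ over an open simplex is the product of that simplex with some $\Gamma_u^h$, so it has $B_c\le\kappa^h$. The upper bound now follows from (T3).

The lower bound is trivial if $\kappa=1$. Otherwise take $y\perp\mathbf 1$ with $B_c(\Gamma_y)=\kappa$, and $c=|y|^2/m$. Then $\Delta$ is a single point and $Y=\Gamma_y^h$ is a proper subset, so $B(\{\mathcal L<c\})=1+\kappa^h$. All this homology is carried by a compact subset, and hence by $\{\mathcal L\le c'\}$ for some $c'<c$. This gives the lower bound for closed sublevel sets.

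**The example.** Let $e_1,\dots,e_d$ be the standard basis. Take the inputs $je_i$ for $1\le j\le2k$ and $1\le i\le d$, together with $(2k+2)e_1$ and $0$. The function

$$\phi(w,b)=\sum_{i=1}^d\sum_{j=1}^{2k}(-1)^j\sigma(jw_i+b)-\big(d-\tfrac12\big)\big[\sigma((2k+2)w_1+b)-\sigma(b)\big]$$

has coefficients summing to zero, so its zero set is some $\Gamma_u$ with $u\perp\mathbf 1$.

Use the coordinates $b=-R$ and $w_i=R/t_i$, with $t\in[\frac12,2k+\frac12]^d$, and let $R\to\infty$. The last bracket tends to $2$ uniformly. The $i$-th inner sum always lies in $(0,2)$, since it adds increments of $\tanh$ over disjoint intervals. It tends to $2$ when $t_i\in2\mathbb Z-\frac12$, and to $0$ when $t_i\in2\mathbb Z+\frac12$.

Divide the range of $t$ into $k^d$ cubes $Q$ of side $2$. For all sufficiently large $R$, the function $\phi$ is positive at their centres and negative on their boundaries. As $R$ grows, each centre traces a ray in $\{\phi>0\}$. Whenever two rays lie in the same component of $\{\phi>0\}$, join their initial points by a path in that component. This produces finitely many curves that go to infinity at both ends.

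Now place the cubes at a value of $R$ beyond all the joining paths. Suppose that $\sum_Qc_Q\,\partial Q$ bounds a chain $W$ in $\{\phi<0\}$. The cycle $\sum_Qc_QQ-W$ bounds in $\mathbb R^{d+1}$, so its intersection number with each of the curves is zero. This forces $c_Q=c_{Q'}$ whenever the rays of $Q$ and $Q'$ lie in the same component. Therefore

$$k^d\le\dim H_{d-1}(\{\phi<0\})+\dim H_0(\{\phi>0\})\le1+B_c(\Gamma_u),$$

where the last step is (T4). ∎

### A.6 Proof of Theorem 4.5

**Step 1: a symmetric function of the pre-activations.** The set $\tilde S$ is compact, and the map $\theta\mapsto A$ has convex fibres on it. By (T2), $B(\tilde S)=B(T)$, where $T$ is its image. For $\delta>0$, put

$$\Phi_\delta(A)=E(a^L)+\lambda\sum_{l=1}^L\operatorname{tr}\Big[(G_{l-1}+\delta\,\mathrm{Id})^{-1}\sum_ja^l_j(a^l_j)^\top\Big],\qquad G_l=Z^l(Z^l)^\top.$$

As $\delta\downarrow0$, the quantity $a^\top(ZZ^\top+\delta\,\mathrm{Id})^{-1}a$ increases to $\min\{|w|^2:Zw=a\}\in[0,\infty]$. The sublevel sets of $\Phi_\delta$ are compact, as one sees by bounding the layers in order. So the compact sets $K_\delta=\{\Phi_\delta\le c+3\delta\}$ decrease to $T$. Fix $\delta$ such that $K_\delta$ lies in the neighbourhood of $T$ given by (T1).

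Suppose that $\Psi$ is a Morse function with $|\Psi-\Phi_\delta|<\delta$ on $K_\delta$. Take a regular value $c'\in(c+\delta,c+2\delta)$. The compact set $K_\delta\cap\{\Psi\le c'\}$ contains $T$ and lies in the interior of $K_\delta$. By (T1) and the ordinary Morse inequality, $B(T)$ is at most the number of critical points of $\Psi$.

To construct $\Psi$, let

$$\psi(a)=\big(a,\ aa^\top,\ \sigma(a)\sigma(a)^\top\big)\in\mathbb R^k,\qquad k=m+2m^2.$$

Then $\Phi_\delta$ is a smooth function of the $L$ sums $\sum_j\psi(a^l_j)$. So there are smooth definable maps $\tau_l(A)\in\mathbb R^k$, independent of $j$, such that $\nabla_{a^l_j}\Phi_\delta$ is the gradient of $a\mapsto\tau_l(A)\cdot\psi(a)$ at $a^l_j$.

Let $\mathcal P$ be the space of functions on $\mathbb R^m$ spanned by the components of $\psi$ and the polynomials of degree at most $2k+3$. For $p\in\mathcal P^L$, put

$$\Psi_p(A)=\Phi_\delta(A)+\sum_{l,j}p_l(a^l_j),\qquad f_l=p_l+\tau_l(A)\cdot\psi\in\mathcal P.$$

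The map $(p,A)\mapsto(f,A)$ is a definable diffeomorphism, and $\nabla\Psi_p(A)=(\nabla f_l(a^l_j))_{l,j}$.

**Step 2: general position.** We claim that, for almost every $p$, the function $\Psi_p$ is Morse, and at each of its critical points all the $f_l$ are Morse functions on $\mathbb R^m$.

Let $\mathcal P_1\subset\mathcal P$ be the set of non-Morse functions. It has positive codimension by Sard's theorem, because $\mathcal P$ contains the linear functions.

Let $\mathcal P_2\subset\mathcal P$ be the set of functions with infinitely many critical points. Such a function has finitely many critical values, so it has $k+2$ distinct critical points with the same value. Polynomials of degree at most $2k+3$ interpolate arbitrary values and gradients at $k+2$ points. Hence, for fixed points, this imposes $(k+2)m+k+1$ independent linear conditions. The points range over a set of dimension $(k+2)m$, so $\mathcal P_2$ has codimension at least $k+1$. It follows that $\mathcal P_2+\operatorname{span}\psi$ has positive codimension. Thus, for almost every $p$, no $f_l$ lies in $\mathcal P_2$, whatever $A$ is.

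Next consider the pairs $(f,A)$ such that all $\nabla f_l(a^l_j)$ vanish, no $f_l$ lies in $\mathcal P_2$, and some $f_l$ lies in $\mathcal P_1$. For each $f$ there are finitely many such $A$. These pairs therefore form a set of dimension less than $\dim\mathcal P^L$, and the corresponding $p$ form a null set. This proves the claim about the $f_l$.

On the open set where all the Hessians $\nabla^2f_l(a^l_j)$ are invertible, the map $(f,A)\mapsto(\nabla f_l(a^l_j))_{l,j}$ is a submersion. So is the map $(p,A)\mapsto\nabla\Psi_p(A)$. Parametric transversality now shows that $\Psi_p$ is Morse for almost every $p$. Fix such a $p$, small enough that $\Psi=\Psi_p$ is admissible in Step 1.

**Step 3: counting.** By Theorem 3.1, a Morse function in $\mathcal P$ has at most $M=2^{Cm^2}$ critical points. So at a critical point of $\Psi$, the vectors $a^l_j$ take at most $M$ distinct values in each layer. There are at most $M^N$ ways to partition the hidden layers into at most $M$ classes each.

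Fix such a partition, and let $\Lambda$ be the subspace on which neurons in the same class coincide. It is the fixed space of a group of coordinate permutations that preserve $\Psi$. At a point of $\Lambda$, the Hessian of $\Psi$ commutes with this group and therefore preserves $\Lambda$. Hence every critical point of $\Psi$ in $\Lambda$ is a nondegenerate critical point of $\Psi|_\Lambda$.

Multiply the equations $\nabla(\Psi|_\Lambda)=0$ by the positive function $\prod_l\det(G_l+\delta\,\mathrm{Id})^2$. The result is a Pfaffian system of size $O(mLM)$, in which the class sizes appear only as coefficients. Therefore

$$B(\tilde S)\le M^N\cdot2^{O((mLM)^2)},$$

which is the stated upper bound after enlarging $C$.

**Step 4: the lower bound.** In the setting of Theorem 4.2 we have $\mathcal L(0)>c$, so $\tilde S\subset\{\mathcal L<c\}$. The homology of $\{\mathcal L<c\}$ is carried by a compact subset, and this subset lies in $\tilde S$ for small $\lambda$. Hence $B(\tilde S)\ge B(\{\mathcal L<c\})\ge2^N$. ∎

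### A.7 Residual Connections

We prove Theorem 4.6. Group the hidden pre-activations into $h$ *channels*

$$u_j=(a^1_j,\dots,a^{L-1}_j)\in\mathbb R^{m(L-1)}.$$

Each $z^l_j=\sum_{i\le l}\sigma(a^i_j)$ depends only on $u_j$.

For $S$, Steps 1–4 of Section A.2 apply unchanged. They use only the fact that $Z^l$ is a continuous definable function of the pre-activations up to layer $l$. In Step 5, let $v$ consist of $a^L$ and the at most $mL$ channels that contain a pivot, and let each remaining channel be a block. Lemma A.1 applies with $n\le h$, $r=O(mL)$ and $q=O(m^2L^2)$. With (8), this gives the first bound.

For $\tilde S$, follow Section A.6 with two groups of variables in place of the $L$ layers. One group is the output neuron, treated as before. The other consists of the $h$ channels, with

$$\psi(u)=\big(a^l(a^l)^\top,\ z^l(z^l)^\top\big)_{1\le l<L},$$

which has $k=O(m^2L)$ components. The function $\Phi_\delta$ depends only on $a^L$ and $\sum_j\psi(u_j)$. So Steps 1–3 apply, with the corresponding space $\mathcal P$ of functions on $\mathbb R^{m(L-1)}$. Theorem 3.1 now gives $M=2^{Cm^2L^2}$, and there are at most $M^h$ partitions of the channels. Hence $B(\tilde S)\le M^h\,2^{O((mLM)^2)}$, which is the second bound. ∎
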